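# LIMIT THEORY FOR ITERATIVE ESTIMATORS WITHOUT CONTRACTION, WITH AN APPLICATION TO MODELS WITH SINGULAR INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive the limiting distribution of iterative estimators whose population mapping attracts but need not contract. The Jacobian at the fixed point may have eigenvalues on the unit circle, the sample mapping may be discontinuous, and the starting value need not be consistent. The limit is the solution of a random differential equation started at infinity, evaluated at a time proportional to the number of iterations. The distribution theorem of Dominitz and Sherman (2005) is a special case. We apply the result to EM and gradient procedures in models with singular information, and find the critical order of the stopping tolerance.

## 1. Introduction

Inference based on an iterative procedure requires the distribution of the iterate that is actually reported. Dominitz and Sherman (2005, Theorem 4), henceforth DS, obtain this distribution when the sample mapping is asymptotically a smooth contraction. Their limit is $[I-V]^{-1}Z$, where $V$ is the population Jacobian at the true parameter and $Z$ is the limit of the normalized sampling error in the mapping. Pastorello, Patilea, and Renault (2003) give a related theory. Contraction fails, however, in familiar problems. For an expectation-maximization (EM) procedure, $I-V$ is singular whenever the information matrix is, as happens in overfitted mixtures and at certain points of selection and frontier models (Lee and Chesher, 1986). The procedure may still converge, but the DS limit does not exist.

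This paper extends the DS theorem to mappings whose Jacobian has eigenvalues of modulus one. In the corresponding directions the procedure is driven by the first effective nonlinear term $G$ of the mapping. We identify a rate $r_n$ and an iteration scale $T_n$. After about $tT_n$ iterations, the error divided by $r_n$ converges in distribution to $X(t)$, where
$$\dot X=G(X)+Z(X)$$
and $Z$ is a random polynomial. The starting value survives in the limit only as the direction from which $X$ arrives from infinity. We also give the limit when the number of iterations is of larger order than $T_n$, and show that a smaller order does not attain the rate.

We illustrate the theory with likelihood models whose information matrix is singular of finite order $s$. There the limit is the gradient flow of a Gaussian log-likelihood. We also study the common rule of stopping when successive iterates are close, and show that the critical tolerance is $n^{-1+1/(2s)}$.

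Earlier work falls into two groups. The first keeps local contraction in some norm and relaxes other conditions. It includes spectral radius conditions (Kasahara and Shimotsu, 2012), finite-sample bounds (Balakrishnan, Wainwright, and Yu, 2017), and limiting distributions for nonsmooth updates (Johansen and Nielsen, 2013; Zhu, 2018; Chen, Fu, Tu, and Zhang, 2026). The second drops contraction and obtains error bounds. The closest general result is Theorem 1 of Ho et al. (2025), and particular mixtures are treated by Dwivedi et al. (2020a, 2020b) and Wu and Zhou (2021). These papers do not give the distribution of the iterates at a noncontracting fixed point, and we know of no general result that does. Rotnitzky, Cox, Bottai, and Robins (2000) derive the distribution of the exact maximum likelihood estimator under singular information. The iterates can have a different one.

Several of our tools are borrowed. Normal forms are classical (Kuznetsov, 2004), as is the approximation of a slow recursion by a differential equation (Pomeau and Manneville, 1980). Park and Ozeki (2009) describe a slow manifold for EM. The reparameterization in Section 3 is in the spirit of Rotnitzky et al., and the null-set argument in Lemma 4 follows the pattern of Lee, Simchowitz, Jordan, and Recht (2016).

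Section 2 states the general results and conditions for checking them. Section 3 treats singular likelihood models, Section 4 works out four examples, and Section 5 concludes. All proofs are in the appendix.

## 2. Theory

Let $\beta_0\in\mathbb R^k$ be the parameter of interest and let $\hat M_n(\phi)$ be a mapping computed from a sample of size $n$. Given $\hat\beta_n^0$, put $\hat\beta_n^i=\hat M_n(\hat\beta_n^{i-1})$. The number of iterations, $i(n)$, may be random.¹ Convergence in distribution is written $\Longrightarrow$.

Fix $\delta>0$, a real number $p>1$, and an integer $q$ with $0\le q<p/2$. Put
$$a=\frac1{p-1},\qquad b=p-q,\qquad \epsilon_n=n^{-\delta},\qquad r_n=\epsilon_n^{1/b},\qquad T_n=r_n^{-(p-1)} .$$
Then $b>1$ and $2b>p$. To see where these scales come from, consider the scalar mapping $x\mapsto x-x^p+\epsilon_nZx^q$. Its last two terms balance when $x$ has order $r_n$, and reaching that level takes of the order of $T_n$ steps.

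We separate $m\ge0$ slow coordinates from the remaining fast ones. Let $\psi$ be a continuous function from a closed ball about $\beta_0$ to $\mathbb R^m\times\mathbb R^l$, with $|\psi(\phi)|$ bounded above and below by positive multiples of $|\phi-\beta_0|$. Usually $\psi$ is a smooth change of coordinates.² Let $\psi_n$ be a possibly random function with $\sup|\psi_n-\psi|=O_p(\epsilon_n)$. Any norm may be used on $\mathbb R^l$. Write
$$(x,y)=\psi_n(\phi),\qquad (x^+,y^+)=\psi_n(\hat M_n(\phi)),\qquad h=|x|+r_n,\qquad (\hat x_n^i,\hat y_n^i)=\psi_n(\hat\beta_n^i).$$

Let $R$ be an orthogonal $m\times m$ matrix. Let $G:\mathbb R^m\to\mathbb R^m$ be continuously differentiable and positively homogeneous of degree $p$. We assume that $G$ commutes with $R$, meaning $G(Rx)=RG(x)$, and that the origin is asymptotically stable for $\dot x=G(x)$.

For random functions of $\phi$, write $f_n=O_*(g_n)$ if the following holds. For each $\eta>0$ there are a constant $C$ and a ball about $\beta_0$ such that, for all large $n$, with probability at least $1-\eta$, $f_n$ is defined and $|f_n|\le Cg_n$ throughout the ball. Write $f_n=o_*(g_n)$ if one can always take $C=\eta$.

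**DEFINITION.** *The collection $\{\hat M_n\}$ is an asymptotic attraction mapping (AAM) of order $(p,q)$ if, for some $\gamma>0$ and $c\in(0,1)$,*
$$x^+=R[x+G(x)]+O_*(h^{p+\gamma}+|y|^2+\epsilon_nh^q),\tag{1}$$
$$|y^+|\le c|y|+O_*(h^b).\tag{2}$$

Our first result gives the rate of convergence.

**THEOREM 1:** *Let $i(n)\to\infty$ in probability. If*

(i) *$\{\hat M_n\}$ is an AAM of order $(p,q)$*

(ii) *$\lim_{j\to\infty}\limsup_{n\to\infty}\mathbb P\{|\hat\beta_n^j-\beta_0|>\eta\}=0$ for each $\eta>0$*

*then $|\hat\beta_n^{i(n)}-\beta_0|=O_p(r_n+i(n)^{-a})$. If $m=0$, the bound improves to $O_p(\epsilon_n+c^{i(n)})$.*

**REMARK 1.** Take $m=0$ and $y=\phi-\beta_0$, so that $h^b=n^{-\delta}$. The contraction and uniform convergence conditions of DS (Theorem 1), imposed on a fixed ball, then imply (i) and (ii). For $m\ge1$, the exponent $1/b$ is the one in Ho et al. (2025, Theorem 1), without their arbitrarily small loss and without their requirement that the population mapping be nonexpansive. Their bound is nonasymptotic and needs no homogeneous leading term, so neither rate result contains the other.

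To obtain a distribution we need an initial condition for the limiting equation. On the scale $r_n$, a fixed starting value is infinitely far away. The initial condition is therefore a direction of arrival.

Let $\Phi_\tau$ be the flow of $\dot z=az+G(z)$. Call $u\ne0$ a *stable direction* if $au+G(u)=0$ and $\nabla\Phi_\tau(z)$ is bounded uniformly over $\tau\ge0$ and $z$ near $u$. The bound holds, for example, if all eigenvalues of $aI+\nabla G(u)$ have negative real part.

**LEMMA 2:** *Let $u$ be a stable direction. For each homogeneous polynomial mapping $Z$ of degree $q$, there is exactly one solution on $(0,\infty)$ of*
$$\dot X=G(X)+Z(X),\qquad \lim_{t\downarrow0}t^aX(t)=u.\tag{3}$$
*For each $t$, $X(t)$ is continuous in the coefficients of $Z$.*

We can now state the main result. Polynomials are identified with their coefficient vectors.

**THEOREM 3:** *Suppose that*

(i) *there are $\gamma>0$, random homogeneous polynomial mappings $Z_n$ of degree $q$ commuting with $R$, random vectors $W_n$, and a matrix $A$ with spectral radius $\rho(A)<1$, such that*
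$$x^+=R[x+G(x)+\epsilon_nZ_n(x)]+O_*(h^{p+\gamma}+|y|^2)+o_*(\epsilon_nh^q),\tag{4}$$
$$y^+=Ay+\epsilon_nW_n+o_*(|y|+h^b)\tag{5}$$

(ii) *condition (ii) of Theorem 1 holds*

(iii) *$(Z_n,W_n)\Longrightarrow(Z,W)$*

(iv) *if $m\ge1$, there is a stable direction $u$ such that, for each $\eta>0$,*
$$\lim_{j\to\infty}\limsup_{n\to\infty}\mathbb P\{|j^aR^{-j}\hat x_n^j-u|>\eta\}=0 .$$

*For (a) through (c), let $m\ge1$, let $X$ solve (3), and let $i(n)/T_n\to t$ in probability.*

(a) *If $0<t<\infty$, then*
$$\big(r_n^{-1}R^{-i(n)}\hat x_n^{i(n)},\ \epsilon_n^{-1}\hat y_n^{i(n)}\big)\Longrightarrow\big(X(t),\ [I-A]^{-1}W\big).\tag{6}$$

(b) *If $t=\infty$, then (6) holds provided that, almost surely, $X$ converges to an asymptotically stable equilibrium $X(\infty)$ of $G+Z$.*

(c) *If $t=0$, then $r_n^{-1}|\hat\beta_n^{i(n)}-\beta_0|\to\infty$ in probability.*

(d) *If $m=0$, then $\epsilon_n^{-1}\hat y_n^{i(n)}\Longrightarrow[I-A]^{-1}W$ whenever $c^{i(n)}=o_p(\epsilon_n)$ for some $c\in(\rho(A),1)$.*

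**REMARK 2.** Suppose $\psi$ is a diffeomorphism and $R=I$. Let $E$ consist of the first $m$ columns of $[\nabla\psi(\beta_0)]^{-1}$. Since $\epsilon_n=o(r_n)$, (6) gives
$$r_n^{-1}(\hat\beta_n^{i(n)}-\beta_0)\Longrightarrow EX(t).$$
If $q\ge1$, zero is an equilibrium of (3), so $X(t)\neq0$ for finite $t$ and the rate $r_n$ is exact. Part (b) places no upper bound on $i(n)$.

**REMARK 3.** Part (d) contains Theorem 4 of DS, with their ball held fixed. Take $y=\phi-\beta_0$, $A=V(\beta_0)$, and $W_n=n^\delta(\hat M_n(\beta_0)-\beta_0)$. Their derivative conditions give (5) by the mean value inequality. Their contraction condition and the tightness of $W_n$ give (ii) and $\rho(A)<1$. Thus their limit holds for all sufficiently large $i(n)$. It therefore holds for the sample fixed point, and for any iterate within $o_p(n^{-\delta})$ of it. Theorem 3 does not require $\hat M_n$ to be continuous or to have a fixed point.

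The next two lemmas reduce the conditions of Theorem 3 to properties of a population mapping. We say that $\beta^i$ converges geometrically if $|\beta^i-\beta_0|=O(\rho^i)$ for some $\rho<1$.

**LEMMA 4:** *Let $\{\hat M_n\}$ be an AAM with $m\ge1$. Let $M$ be a continuous nonrandom mapping of an open set $\Theta\ni\beta_0$ into itself, with $\hat M_n\to M$ in probability uniformly on compact sets. Let $\hat\beta_n^0=\beta^0\in\Theta$, and suppose $\beta^i=M(\beta^{i-1})$ converges to $\beta_0$. Then condition (ii) of Theorem 3 holds.*

*Write $(x^i,y^i)=\psi(\beta^i)$. In each of the following cases, $i^a(R^{-i}x^i,y^i)\to(u,0)$ for a stable direction $u$, and condition (iv) holds.*

(a) *$G(x)$ is a scalar multiple of $x$ for each $x$, which is automatic if $m=1$, and $\beta^i$ does not converge geometrically.*

(b) *$R=I$; $G=-\nabla K$ for a homogeneous polynomial $K$; the critical points of $a|z|^2/2-K(z)$ are nondegenerate; $\psi$ is a $C^\infty$ diffeomorphism; $M$ is $C^\infty$ with $\det\nabla M\ne0$ almost everywhere; and $\beta^0$ lies outside a certain Lebesgue null set.*

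Now let $M$ be $C^\infty$ near its fixed point $\beta_0$, and let $V=\nabla M(\beta_0)$ have bounded powers. Then $V$ is similar to $\operatorname{diag}(R,A)$ with $R$ orthogonal and $\rho(A)<1$. As recalled in the appendix, for each integer $p\ge2$ there are polynomial coordinates in which $M$ has the normal form
$$(x,y)\mapsto\Big(R[x+\Pi(x)]+O(|x|^{p+1}+|y|^2),\ \ Ay+O(|x|^{p+1}+|x||y|+|y|^2)\Big).\tag{7}$$
Here $\Pi$ is a polynomial with terms of degrees $2,\dots,p$ that commutes with $R$. Put $\xi_n=n^\delta(\hat M_n-M)$.

**LEMMA 5:** *Suppose that, for some $p$, $\Pi=G$ is homogeneous of degree $p$ and the origin is asymptotically stable for $\dot x=G(x)$. Then conditions (i) and (iii) of Theorem 3 hold in each of the following cases.*

(a) *$\xi_n(\phi)=\xi_n(\beta_0)+o_*(1)$ and $\xi_n(\beta_0)\Longrightarrow\xi$. Here $q=0$, and $Z$ is the component of $\xi$ in the eigenspace of $V$ for the eigenvalue one.*

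(b) *One is not an eigenvalue of $V$, $p\ge3$, $\xi_n(\phi)=\xi_n(\beta_0)+\Xi_n(\phi-\beta_0)+o_*(|\phi-\beta_0|)$, and $(\xi_n(\beta_0),\Xi_n)$ converges in distribution. Here $q=1$.*

**REMARK 4.** Let one be a simple eigenvalue of $V$, with the others inside the unit circle. The condition on $\Pi$ then says that its first nonzero term is $-\lambda x^p$, with $p$ odd and $\lambda>0$. Under the conditions of Lemmas 4(a) and 5(a), if $i(n)/n^{\delta(1-1/p)}\to\infty$, then
$$n^{\delta/p}(\hat\beta_n^{i(n)}-\beta_0)\Longrightarrow E\,(Z/\lambda)^{1/p}.$$
As in DS, the randomness comes from the infeasible estimator $\hat M_n(\beta_0)$. A $p$th root takes the place of the matrix inverse.

## 3. An Illustration

In this section we apply Theorem 3 to likelihood procedures at a point where the information matrix is singular.

Let $f(\cdot,\phi)$, $\phi\in\Theta$, be a family of densities, with $\Theta$ open in $\mathbb R^k$. Put
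$$\ell(Y,\phi)=\ln\frac{f(Y,\phi)}{f(Y,\beta_0)},\qquad L_n(\phi)=n^{-1}\sum_{j=1}^n\ell(Y_j,\phi),\qquad L(\phi)=\mathbb E\,\ell(Y,\phi).$$
Let $\mathcal I$ be the information matrix at $\beta_0$. Its rank is $k-m$, with $m\ge1$. We make the following assumptions, in which $\mathcal N$ is a ball about $\beta_0$.

**A0.** $Y_1,\dots,Y_n$ are iid with density $f(\cdot,\beta_0)$.

**A1.** On $\mathcal N$ the densities have a common support and $\ell(Y,\cdot)$ is $C^\infty$. For each $j\ge1$, the envelope $\bar\ell_j=\sup_{\mathcal N}|\nabla^j\ell(Y,\cdot)|$ satisfies $\sup_{\phi\in\mathcal N}\mathbb E_\phi\bar\ell_j^{\,3}<\infty$.

**A2.** $\hat M_n(\phi)=\phi+P(\phi)\nabla L_n(\phi)+O_*\big(n^{-1/2}|\nabla L_n(\phi)|+|\nabla L_n(\phi)|^2\big)$, where $P$ is a nonrandom $C^\infty$ matrix function. Both $P(\beta_0)$ and $2P(\beta_0)^{-1}-\mathcal I$ are symmetric and positive definite.

Choose a $k\times k$ matrix $(E,F)$, where $E$ has $m$ columns, such that $\mathcal IE=0$ and $(E,F)'P(\beta_0)^{-1}(E,F)=I$. Since $\nabla^2L(\beta_0)=-\mathcal I$, the equation $F'\nabla L(\phi)=0$ defines a smooth surface
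$$\phi(v)=\beta_0+Ev+Fw(v),\qquad w(0)=0,\quad\nabla w(0)=0 .$$
We call it the ridge. Let $S(Y,v)$ be the first term in the Taylor series of $\ell(Y,\phi(v))$ that is not almost surely the zero polynomial. Its degree $s$ is at least two, because $\mathcal IE=0$.

**A3.** The degree $s$ is finite, and $K(v)=\tfrac12\mathbb E\,S(Y,v)^2>0$ for $v\ne0$.

**A4.** There are a mapping $M$ and a sequence $\beta^i$ as in Lemma 4, and $i^{1/(2s-2)}(\beta^i-\beta_0)\to Eu$, where $u$ is a stable direction for $G=-\nabla K$.

A2 covers gradient ascent with a small fixed step. It also covers EM when the complete data form a regular exponential family. In the mean-value parameter the remainder is zero and $P^{-1}$ is the complete-data information, which dominates $\mathcal I$. A smooth change of parameter adds only a quadratic remainder.

When $m=1$, A3 asks only that $s$ be finite. By Lemma 4 and the next lemma, A4 then asks only that the population sequence converge to $\beta_0$, but not geometrically. For $m>1$, under the smoothness and nondegeneracy conditions of Lemma 4(b), A4 holds for almost every starting value attracted to $\beta_0$.

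Let $\Gamma(v)$ be the centered Gaussian polynomial with covariance $\mathbb E\,S(Y,v)S(Y,\tilde v)$. Put $\Lambda=\Gamma-K$.

**LEMMA 6:** *A0 through A3 imply conditions (i) and (iii) of Theorem 3 with $\delta=1/2$, $p=2s-1$, $q=s-1$, $R=I$, $G=-\nabla K$, and $Z=\nabla\Gamma$. The coordinates $\psi_n=\psi$ form a $C^\infty$ diffeomorphism with $[\nabla\psi(\beta_0)]^{-1}=(E,F)$.*

Thus $r_n=n^{-1/(2s)}$ and $T_n=n^{1-1/s}$, and (3) becomes $\dot X=\nabla\Lambda(X)$.

**THEOREM 7:** *Suppose A0 through A4 hold.*

(a) *If $i(n)/T_n\to t\in(0,\infty)$ in probability, then*
$$n^{1/(2s)}(\hat\beta_n^{i(n)}-\beta_0)\Longrightarrow EX(t),\qquad 2nL_n(\hat\beta_n^{i(n)})\Longrightarrow\chi^2_{k-m}+2\Lambda(X(t)),$$
*where the two summands are independent. The same holds for $t=\infty$ under the proviso in Theorem 3(b).*

(b) *Let $\alpha_n>0$ be constants, and let $i(n)$ be the first $i$ with $|\hat\beta_n^{i+1}-\hat\beta_n^i|\le\alpha_n$. Then $i(n)$ is finite with probability tending to one. If $n^{1-1/(2s)}\alpha_n\to0$, then $i(n)/T_n\to\infty$ in probability. If $n^{1-1/(2s)}\alpha_n\to\infty$, then $n^{1/(2s)}|\hat\beta_n^{i(n)}-\beta_0|\to\infty$ in probability.*

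**REMARK 5.** The tolerance $\alpha_n=1/n$ attains the rate $n^{-1/(2s)}$ whatever the value of $s$. No tolerance $n^{-\theta}$ with $\theta<1$ does so. A tolerance of order $1/n$ appears in the simulations of Dwivedi et al. (2020b).

**REMARK 6.** Let $m=1$, write $K(v)=\sigma^2v^{2s}/2$, and choose the sign of $E$ so that $u>0$. With $\zeta$ standard normal, $X(t)$ is determined by
$$t=\int_{X(t)}^\infty\frac{dv}{s\sigma v^{s-1}(\sigma v^s-\zeta)} .$$
So the law of $X$ depends on the model and the procedure only through $s$ and $\sigma$. As $t\to\infty$, $X(t)$ decreases to $(\zeta_+/\sigma)^{1/s}$, where $\zeta_+=\max\{\zeta,0\}$.

For even $s$ this equilibrium is almost surely asymptotically stable, so the case $t=\infty$ is covered. For odd $s$, $\Lambda$ is maximized at $(\zeta/\sigma)^{1/s}$. With probability one half, $X$ stalls at zero and never approaches that maximizer, and the proviso in Theorem 3(b) fails.

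## 4. Examples

We compute the limit in two likelihood problems, for a discontinuous mapping, and for a mapping with eigenvalue $-1$.

*A symmetric location mixture.* Fit $\frac12N(\phi,I_k)+\frac12N(-\phi,I_k)$ to $N(0,I_k)$ data by EM. Then
$$\hat M_n(\phi)=n^{-1}\sum_jY_j\tanh(Y_j'\phi)=\phi+\nabla L_n(\phi).$$
We have $m=k$, $s=2$, $S=[(Y'v)^2-|v|^2]/2$, and $K=|v|^4/4$. Also $\Gamma=v'\Xi v/2$, where $\Xi$ is symmetric with independent $N(0,2)$ entries on the diagonal and $N(0,1)$ entries above it.

The population mapping multiplies $\phi\ne0$ by a factor in $(0,1)$ that is continuous in $\phi$ and tends to one as $\phi\to0$. Hence Lemma 4(a) applies to every $\beta^0\ne0$. Put $\theta=\beta^0/|\beta^0|$. Solving $\dot X=\Xi X-|X|^2X$ gives
$$n^{1/4}\hat\beta_n^{\lfloor t\sqrt n\rfloor}\Longrightarrow\frac{e^{t\Xi}\theta}{\big(2\int_0^t|e^{\tau\Xi}\theta|^2d\tau\big)^{1/2}} .$$
If $i(n)/\sqrt n\to\infty$, the limit is $\sqrt{\lambda_+}\,e_1$. Here $\lambda$ is the largest eigenvalue of $\Xi$ and $e_1$ is its unit eigenvector with $e_1'\theta>0$. This equilibrium has a negative definite Jacobian, because $\lambda$ is almost surely simple and nonzero.

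*A location-scale mixture.* Fit $\frac12N(\mu,\omega)+\frac12N(-\mu,\omega)$ to $N(0,1)$ data. The EM steps are $\Delta\mu=\omega\,\partial_\mu L_n$ and $\Delta\omega=2\omega^2\partial_\omega L_n-(\Delta\mu)^2$. So A2 holds, with $m=1$ and $v=\mu$.

On the curve $\omega=1-\mu^2$,
$$\ell=-\mu^4(Y^4-6Y^2+3)/12+O(\mu^6).$$
Thus $L=O(\mu^8)$ there, by (13) in the appendix, and the curve is within $O(\mu^4)$ of the ridge. The displayed leading term can therefore differ from $S$ only by a multiple of the score for $\omega$. It is uncorrelated with that score, and so is $S$ by the proof of Lemma 6, so the two coincide. Hence $s=4$ and $\sigma^2=1/6$.

From a starting value near $(0,1)$ with $\mu\ne0$, the population sequence converges, by (8) with $r=0$. The convergence is not geometric, because $\mu^{i+1}/\mu^i\to1$. If $i(n)/n^{3/4}\to\infty$, we obtain
$$n^{1/8}|\hat\mu_n^{i(n)}|\Longrightarrow(\sqrt6\,\zeta_+)^{1/4},\qquad\zeta\sim N(0,1).$$
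For this procedure Dwivedi et al. (2020b, Theorem 1) give an upper bound of order $n^{-1/8+\eta}$ for each $\eta>0$.

*A discontinuous mapping.* Let $\hat M_n(\phi)$ be the midpoint of the means of the observations on the two sides of $\phi$. This two-means iteration is a step function. For standard Laplace data, $M$ is odd and
$$M(\phi)=\phi-\frac{\phi-1+e^{-\phi}}{2-e^{-\phi}}\in(0,\phi),\qquad\phi>0 .$$
By Donsker's theorem, $\sqrt n(\hat M_n-M)=Z_n+o_*(1)$ with $Z_n\Longrightarrow Z\sim N(0,1)$. So (4) holds with $p=2$, $q=0$, and $G(x)=-x|x|/2$.

For any $\beta^0\ne0$, the limit of $n^{1/4}\hat\beta_n^{\lfloor tn^{1/4}\rfloor}$ solves $\dot X=Z-X|X|/2$, and $X(\infty)=\operatorname{sign}(Z)\sqrt{2|Z|}$. Serinko and Babu (1992) found this rate for the exact two-means solution.

*An eigenvalue at minus one.* Let $k=1$, $\beta_0=0$, $\delta=1/2$, and
$$M(\phi)=-\phi+m_2\phi^2+m_3\phi^3+O(\phi^4),\qquad\lambda=m_2^2+m_3>0 .$$
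Suppose the conditions of Lemmas 4(a) and 5(b) hold, with $(\xi_n(0),\Xi_n)\Longrightarrow(\xi,\Xi)$. The normal form coordinate is $\phi-m_2\phi^2/2$. It gives $G(x)=-\lambda x^3$ and $Z(x)=\zeta x$, where $\zeta=-\Xi-m_2\xi$. If $\mathbb P\{\zeta=0\}=0$ and $i(n)/\sqrt n\to\infty$, then
$$n^{1/4}|\hat\beta_n^{i(n)}|\Longrightarrow(\zeta_+/\lambda)^{1/2}.$$
Here $I-V$ is invertible, so the DS formula can be written down, but it does not describe the iterates. If $\zeta$ is centered normal, then with limiting probability one half they oscillate with amplitude of order $n^{-1/4}$.

## 5. Summary

We have extended the distribution theory for iterative estimators from contracting mappings to mappings that attract through a nonlinear term. The limit solves a random differential equation whose time variable counts iterations. In likelihood models with singular information, this gives the distributions of the iterates and of the likelihood ratio computed from them, together with the critical stopping tolerance.

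The theory requires all slow directions to share one order $p$. It does not cover Jordan blocks on the unit circle, or limits beyond the scale $T_n$ at equilibria that are not asymptotically stable.

## NOTES

1. All suprema and events are assumed measurable.

2. The function $\psi$ need not be one-to-one. With a complex pair of unit eigenvalues the population sequence may spiral and have no direction of arrival. If, in complex notation, $G(z)=\lambda|z|^2z$ and $Z_n(z)=\zeta_nz$, one can take the modulus $|z|$ as a single slow coordinate, with coefficients $\operatorname{Re}\lambda$ and $\operatorname{Re}\zeta_n$.

## REFERENCES

Balakrishnan, S., Wainwright, M. J. and B. Yu (2017): "Statistical Guarantees for the EM Algorithm: From Population to Sample-Based Analysis," *Annals of Statistics*, 45, 77–120.

Chen, X., Fu, O., Tu, J. and Y. Zhang (2026): "Subgradient Methods for Nonsmooth Sample Average Approximation," arXiv:2611.02534.

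Dominitz, J. and R. P. Sherman (2005): "Some Convergence Theory for Iterative Estimation Procedures with an Application to Semiparametric Estimation," *Econometric Theory*, 21, 838–863.

Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M. J., Jordan, M. I. and B. Yu (2020a): "Singularity, Misspecification and the Convergence Rate of EM," *Annals of Statistics*, 48, 3161–3182.

Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M. J., Jordan, M. I. and B. Yu (2020b): "Sharp Analysis of Expectation-Maximization for Weakly Identifiable Models," *Proceedings of AISTATS*, PMLR 108.

Ho, N., Khamaru, K., Dwivedi, R., Wainwright, M. J., Jordan, M. I. and B. Yu (2025): "Instability, Computational Efficiency and Statistical Accuracy," *Journal of Machine Learning Research*, 26; arXiv:2005.11411.

Johansen, S. and B. Nielsen (2013): "Outlier Detection in Regression Using an Iterated One-Step Approximation to the Huber-Skip Estimator," *Econometrics*, 1, 53–70.

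Kasahara, H. and K. Shimotsu (2012): "Sequential Estimation of Structural Models with a Fixed Point Constraint," *Econometrica*, 80, 2303–2319.

Kuznetsov, Y. A. (2004): *Elements of Applied Bifurcation Theory*, 3rd ed. New York: Springer.

Lee, J. D., Simchowitz, M., Jordan, M. I. and B. Recht (2016): "Gradient Descent Only Converges to Minimizers," *Proceedings of COLT*, PMLR 49.

Lee, L.-F. and A. Chesher (1986): "Specification Testing When Score Test Statistics Are Identically Zero," *Journal of Econometrics*, 31, 121–149.

Park, H. and T. Ozeki (2009): "Singularity and Slow Convergence of the EM Algorithm for Gaussian Mixtures," *Neural Processing Letters*, 29, 45–59.

Pastorello, S., Patilea, V. and E. Renault (2003): "Iterative and Recursive Estimation in Structural Nonadaptive Models," *Journal of Business and Economic Statistics*, 21, 449–509.

Pomeau, Y. and P. Manneville (1980): "Intermittent Transition to Turbulence in Dissipative Dynamical Systems," *Communications in Mathematical Physics*, 74, 189–197.

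Rosier, L. (1992): "Homogeneous Lyapunov Function for Homogeneous Continuous Vector Field," *Systems and Control Letters*, 19, 467–473.

Rotnitzky, A., Cox, D. R., Bottai, M. and J. Robins (2000): "Likelihood-Based Inference with Singular Information Matrix," *Bernoulli*, 6, 243–284.

Serinko, R. J. and G. J. Babu (1992): "Weak Limit Theorems for Univariate k-Mean Clustering under a Nonregular Condition," *Journal of Multivariate Analysis*, 41, 273–296.

van der Vaart, A. W. (1998): *Asymptotic Statistics*. Cambridge: Cambridge University Press.

Wu, Y. and H. H. Zhou (2021): "Randomly Initialized EM Algorithm for Two-Component Gaussian Mixture Achieves Near Optimality in $O(\sqrt n)$ Iterations," *Mathematical Statistics and Learning*, 4, 143–220.

Zhu, Y. (2018): "Learning Non-smooth Models: Instrumental Variable Quantile Regressions and Related Problems," arXiv:1805.06855.

## APPENDIX

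We drop the subscript from $\epsilon_n$, $r_n$, and $T_n$. We use repeatedly that $ap=a+1$, $r=T^{-a}$, and $\epsilon=r^b$. We may assume $\gamma\le\min\{1,2b-p\}$. The letter $C$ denotes constants that do not depend on $n$ or $i$.

Put $x_i=R^{-i}\hat x_n^i$, $y_i=\hat y_n^i$, and $h_i=|x_i|+r$. Since $R$ is orthogonal and commutes with $G$ and $Z_n$, these sequences obey (1) and (4) with $R$ replaced by $I$.

We use the following result of Rosier (1992, Theorem 2). If the origin is asymptotically stable for a continuous, positively homogeneous field $G$, then there is a positively homogeneous function that, off the origin, is smooth and positive and has a negative derivative along $G$. Let $N$ be the power of this function that has degree one. Then $N$ is Lipschitz and comparable to $|x|$. By homogeneity there is $c_1>0$ such that
$$N(x+G(x))\le N(x)-c_1N(x)^p\quad\text{for small }x.$$
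When $m=0$, put $N=0$.

**PROOF OF THEOREM 1.** Work on an event of probability close to one on which $\sup|\psi_n-\psi|\le C\epsilon$ and on which (1) and (2) hold on a fixed ball with a fixed constant. By (2) and convexity,
$$|y_{i+1}|^2\le c|y_i|^2+Ch_i^{2b}.$$
Put $U_i=N(x_i)+\lambda|y_i|^2$. For a large constant $\lambda$ and small $U_i$,
$$U_{i+1}\le U_i-c_1N(x_i)^p-|y_i|^2+C(h_i^{p+\gamma}+r^bh_i^q).$$
Since $b+q=p$, Young's inequality bounds the last term by $\frac12c_1N(x_i)^p+Cr^p$ when $h_i$ is small. Hence there are $c_2>0$ and $\bar U>0$ such that, for large $n$,
$$U_{i+1}\le U_i-c_2U_i^p+Cr^p\qquad\text{whenever }U_i\le\bar U.\tag{8}$$
We take $\bar U$ so small that $U_i\le\bar U$ places $\hat\beta_n^i$ in the ball where (1) and (2) hold. By (ii), there is a fixed $j$ such that $U_j\le\bar U$ with probability close to one for large $n$.

Let $r'=(2C/c_2)^{1/p}r$. If $U_i<r'$, then $U_{i+1}\le2r'$. If $r'\le U_i\le\bar U$, then $U_{i+1}\le U_i-c_2U_i^p/2$, so $U_i^{1-p}$ increases by at least $(p-1)c_2/2$. It follows that, for all $i>j$,
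$$U_i\le\bar U\qquad\text{and}\qquad U_i\le\max\{2r',C(i-j)^{-a}\}.$$
Substitute the resulting bound on $h_i$ in (2) and iterate. With $j_0=2j$,
$$h_i\le C(r+i^{-a}),\qquad|y_i|\le C(\epsilon+i^{-ab})\qquad\text{for all }i\ge j_0.\tag{9}$$
This proves the first claim. If $m=0$, then (2) gives $|y_i|\le c^{i-j}|y_j|+C\epsilon$, which proves the second. □

**PROOF OF LEMMA 2.** Let $\kappa$ bound $\|\nabla\Phi_\tau\|$ on the ball of radius $\varrho$ about $u$. With $z(\tau)=e^{a\tau}X(e^\tau)$, problem (3) becomes
$$\dot z=az+G(z)+e^{ab\tau}Z(z),\qquad z(-\infty)=u .$$
Differentiate $\Phi_{\tau-\tau'}(z(\tau'))$ in $\tau'$ and integrate over $[\tau_0,\tau]$. As long as $z$ stays in the ball,
$$|z(\tau)-u|\le\kappa|z(\tau_0)-u|+Ce^{ab\tau}.\tag{10}$$
The constant is uniform over bounded sets of $Z$. Choose $\tau_*$ with $Ce^{ab\tau_*}<\varrho/2$.

The solutions with $z(\tau_0)=u$ satisfy (10) on $[\tau_0,\tau_*]$. Let $\tau_0\to-\infty$ and apply the Arzelà–Ascoli theorem to get a solution on $(-\infty,\tau_*]$. The corresponding $X$ extends to all $t>0$, because $q<p$ makes $N(X)$ decrease whenever it is large.

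By (10), the difference $d$ of two solutions is $O(e^{ab\tau})$ as $\tau\to-\infty$. It satisfies $\dot d=[J+o(1)]d$, where $J=aI+\nabla G(u)$. Also $\|e^{\tau J}\|=\|\nabla\Phi_\tau(u)\|\le\kappa$ for $\tau\ge0$. For $\tau$ sufficiently negative and $\tau_0<\tau$, Gronwall's inequality gives
$$|d(\tau)|\le Ce^{ab\tau_0}e^{ab(\tau-\tau_0)/2}.$$
Letting $\tau_0\to-\infty$ proves uniqueness.

Finally, let $Z_\nu\to Z$. By (10), the corresponding solutions are relatively compact for locally uniform convergence, and every limit point solves (3). Continuity follows from uniqueness. □

**PROOF OF THEOREM 3.** Fix $c\in(\rho(A),1)$, using the given $c$ in part (d), and choose a norm in which $\|A\|<c$. Then (4), (5), and (iii) imply (1) and (2).

*Step 1: Reduction to deterministic sequences.* Fix $\eta>0$. For each $\nu\ge1$, choose an integer $j_\nu\ge\nu$, a ball about $\beta_0$, and an integer $n_\nu>n_{\nu-1}$ such that, for $n\ge n_\nu$, the following hold together with probability at least $1-\eta2^{-\nu}$:

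- $|\hat\beta_n^{j_\nu}-\beta_0|\le1/\nu$ and, if $m\ge1$, $|j_\nu^ax_{j_\nu}-u|\le1/\nu$;
- the $o_*$ bounds hold on the ball with constant $1/\nu$;
- $i(n)/T$ is within $1/\nu$ of $t$ in a metric for $[0,\infty]$ or, in part (d), $c^{i(n)}\le\epsilon/\nu$.

Let $\Omega_n$ be the intersection of these events over all $\nu$ with $n_\nu\le n$, further intersected with an event on which the $O_*$ and $O_p$ bounds hold with a fixed constant. We can arrange that $\mathbb P\Omega_n\ge1-2\eta$ for large $n$.

In Steps 2 through 5 we fix a subsequence of values of $n$, and a sample point in each $\Omega_n$, along which $(Z_n,W_n)$ converges. Call the limit $(Z,W)$. In part (b) we suppose that $Z$ has the stated property. The bounds (9) hold along this sequence.

*Step 2: The first $t_*T$ iterations.* For $j_0\le i\le T$ we have $r\le i^{-a}$. So (1) and (9) give
$$|x_{i+1}-x_i-G(x_i)|\le Ci^{-ap}\big[i^{-a\gamma}+(i/T)^{ab}\big].\tag{11}$$
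Put $z_i=i^ax_i$, which is bounded in this range, and $\tau_i=\ln i$. By (11) and homogeneity,
$$z_{i+1}=\Phi_{\tau_{i+1}-\tau_i}(z_i)+e_i,\qquad|e_i|\le Ci^{-1}\big[i^{-1}+i^{-a\gamma}+(i/T)^{ab}\big].$$
For $j_0\le j<i\le T$, we have the telescoping identity
$$z_i-u=\Phi_{\tau_i-\tau_j}(z_j)-\Phi_{\tau_i-\tau_j}(u)+\sum_{v=j}^{i-1}\big[\Phi_{\tau_i-\tau_{v+1}}(z_{v+1})-\Phi_{\tau_i-\tau_{v+1}}(z_{v+1}-e_v)\big].$$
Suppose $z_j,\dots,z_{i-1}$ are within $\varrho/2$ of $u$. Each step has length $O(1/j)$, so for large $j$ all the arguments above are within $\varrho$ of $u$. Therefore
$$|z_i-u|\le\kappa|z_j-u|+C\big[j^{-1}+j^{-a\gamma}+(i/T)^{ab}\big].$$
Take $j=j_\nu$ with $\nu$ large and use induction on $i$. We conclude that for each $\eta'>0$ there are $j$ and $t_*>0$ such that, for large $n$,
$$|z_i-u|\le\eta'\qquad\text{for }j\le i\le t_*T .$$

*Step 3: Iterations of order $T$.* Fix $t_0>0$. By (9), $h_i=O(r)$ and $y_i=O(\epsilon)$ uniformly over $i\ge t_0T$. In particular, these iterates tend to $\beta_0$ uniformly. Since $\epsilon^2=o(r^p)$, (4) and (5) give, uniformly over $i\ge t_0T$,
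$$\frac{x_{i+1}-x_i}r=\frac1T\Big[G\Big(\frac{x_i}r\Big)+Z\Big(\frac{x_i}r\Big)+o(1)\Big],\qquad\frac{y_{i+1}}\epsilon=A\frac{y_i}\epsilon+W+o(1).\tag{12}$$
The second relation implies $y_i/\epsilon\to[I-A]^{-1}W$ uniformly over $i\ge2t_0T$.

Let $X_n$ be the piecewise linear function with $X_n(i/T)=x_i/r$. For each $t_0>0$, these functions are uniformly bounded and uniformly Lipschitz on $[t_0,\infty)$. By (12), any locally uniform limit point on $(0,\infty)$ solves $\dot X=G(X)+Z(X)$. Since $(i/T)^aX_n(i/T)=z_i$, Step 2 shows that the limit point satisfies $t^aX(t)\to u$ as $t\downarrow0$. By Lemma 2, $X_n\to X$ locally uniformly. This is the deterministic form of (a).

*Step 4: Iterations beyond order $T$.* Fix $\eta'>0$. By asymptotic stability there are a closed ball $\mathcal B$ about $X(\infty)$ and a time $t'>0$ with two properties. Solutions starting in $\mathcal B$ remain within $\eta'$ of $X(\infty)$, and they lie in the concentric ball of half the radius at all times after $t'$.

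By Step 3, there is $t_1>0$ such that $x_{\lfloor t_1T\rfloor}/r\in\mathcal B$ for large $n$. Divide the later iterations into blocks of length $\lceil t'T\rceil$. By (12) and the discrete Gronwall inequality, within each block $x_i/r$ stays within $o(1)$ of the solution started at the first point of the block. This error is uniform over blocks.

By induction, every block starts in $\mathcal B$. Hence $|x_i/r-X(\infty)|\le2\eta'$ for all $i\ge t_1T$ and large $n$. This is the deterministic form of (b).

*Step 5: Parts (c) and (d).* For (c), suppose $\hat\beta_n^{i(n)}-\beta_0=O(r)$ along a further subsequence. We may assume that $i(n)$ either tends to infinity or is constant.

In the first case, Step 2 gives $|x_{i(n)}|/r\ge\frac12|u|(i(n)/T)^{-a}\to\infty$, a contradiction. In the second, (1) and (2) give $x_j\to0$ for every fixed $j\ge i(n)$. This contradicts $|j_\nu^ax_{j_\nu}-u|\le1/\nu$ for large $\nu$.

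For (d), let $i_1$ be the first integer with $c^{i_1}\le\epsilon$. By the proof of Theorem 1, $y_i=O(\epsilon)$ uniformly over $i\ge i_1$, so the second relation in (12) holds there. Since $i(n)-i_1\to\infty$, we get $y_{i(n)}/\epsilon\to[I-A]^{-1}W$.

*Step 6: Return to probability.* Part (c) follows at once, because $(Z_n,W_n)$ is bounded on $\Omega_n$ and $\eta$ is arbitrary.

For the other parts we argue as in the extended continuous mapping theorem. Let $\mathcal Y_n$ be the normalized statistic, $\mathcal Y(Z,W)$ its claimed limit, and $\mathcal F$ a closed set. Let $\mathcal H_\nu$ be the closure of the set of values taken by $(Z_n,W_n)$ on $\Omega_n\cap\{\mathcal Y_n\in\mathcal F\}$ for $n\ge\nu$. By (iii), for every $\nu$,
$$\limsup_n\mathbb P\{\mathcal Y_n\in\mathcal F\}\le2\eta+\mathbb P\{(Z,W)\in\mathcal H_\nu\}.$$
By the preceding steps, $\mathcal Y$ maps $\bigcap_\nu\mathcal H_\nu$ into $\mathcal F$, apart from a set of probability zero in part (b). Let $\nu\to\infty$ and then $\eta\to0$. The portmanteau theorem completes the proof. □

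**PROOF OF LEMMA 4.** By induction, $\hat\beta_n^j\to\beta^j$ in probability for each $j$. This gives (ii), and reduces (iv) to the stated property of the population sequence. In this proof $(x_i,y_i)$ denotes $(R^{-i}x^i,y^i)$.

Passing to the limit at each fixed $\phi$ near $\beta_0$ shows that $M$ satisfies (1) and (2) with $\epsilon=r=0$ and a nonrandom constant. Since $p>1$ and $b>1$, for large $i$ the inequality $|y_i|\le|x_i|$ implies
$$|x_{i+1}|=(1+o(1))|x_i|,\qquad|y_{i+1}|\le(c+o(1))|x_i| .$$
So that inequality persists once it holds.

If it fails for all large $i$, then $|y_{i+1}|\le(c+o(1))|y_i|$ and convergence is geometric. Convergence is also geometric if the sequence reaches $\beta_0$. In the remaining case $|x_{i+1}|/|x_i|\to1$, and (2) shows that $|y_i|/|x_i|^b$ is bounded. Then
$$x_{i+1}=x_i+G(x_i)+O(|x_i|^{p+\gamma}).$$
The increments of $N(x_i)^{1-p}$ eventually lie between two positive constants. Hence $|x_i|$ has exact order $i^{-a}$. In all cases $y_i=O(i^{-ab})$.

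(a) Write $G(x)=-g(x)x$, where $g>0$ off the origin by stability. The direction $x_i/|x_i|$ has increments $O(i^{-1-a\gamma})$, so it converges to some $\theta$. The increments of $|x_i|^{1-p}$ then converge to $g(\theta)/a$. Therefore $i^ax_i\to u$ with $g(u)=a$. The direction $u$ is stable, because
$$\Phi_\tau(z)=z\big[e^{-\tau}+(1-e^{-\tau})g(z)/a\big]^{-a}.$$

(b) Put $\Psi(z)=a|z|^2/2-K(z)$ and $z_i=i^ax_i$. In the geometric case $z_i\to0$, which is a local minimum of $\Psi$. Otherwise $z_i$ is bounded and
$$z_{i+1}=z_i+i^{-1}\nabla\Psi(z_i)+O(i^{-1-a\gamma}).$$
Summing the increments of $\Psi(z_i)$ gives $\sum_i|\nabla\Psi(z_i)|^2/i<\infty$. As the steps are $O(1/i)$, this forces $\nabla\Psi(z_i)\to0$. The critical points are isolated, so $z_i$ converges to one of them, say $u$.

If $J=\nabla^2\Psi(u)$ is negative definite, then $u$ is a stable direction. It remains to show that, when $J$ has a positive eigenvalue, the starting values leading to $u$ form a null set.

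Since $p$ and $b$ are integers, $b\ge(p+1)/2$, and so $ab\ge\frac12+a$. Fix a small $\eta'>0$, an integer $C_0$, and a large integer $j$. Let $\mathcal O$ be the closed set of points that, used as the $j$th iterate, generate a sequence with
$$|z_i-u|\le\eta',\qquad|y_i|\le C_0i^{-1/2-a}\qquad\text{for all }i\ge j .$$

Write $M=(M_1,M_2)$ in the coordinates $(x,y)$, and expand $M_1-x-G(x)$ in powers of $y$. By (1) and smoothness, the term free of $y$ vanishes to order at least $p+1$ in $x$. Taking $|y|=|x|^{(p+\gamma)/2}$ shows that the coefficient of $y$ vanishes to an order greater than $p/2$, hence at least $(p+1)/2$. By (2), $M_2(x,0)$ vanishes to order at least $b$. On the convex region displayed above it follows that
$$\partial_xM_1=I+\nabla G(x)+o(1/i),\qquad\partial_yM_1=O(i^{-1/2-a}),$$
$$\partial_xM_2=O(i^{-1/2}),\qquad\|\partial_yM_2\|\le c+o(1).$$

For two sequences generated from $\mathcal O$, put $d_i=z_i-\tilde z_i$ and $w_i=i^{(a-1)/2}(y_i-\tilde y_i)$. The derivative bounds give
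$$|d_{i+1}-(I+J/i)d_i|\le(C\eta'+o(1))|d_i|/i+o(1)|w_i|,$$
$$|w_{i+1}|\le(c+o(1))|w_i|+o(1/i)|d_i|,$$
where $C$ depends only on $G$ and $u$.

Let $d_i^+$ and $d_i^-$ be the projections of $d_i$ on the positive and negative eigenspaces of $J$. Let $\mu$ be the smallest positive eigenvalue, and put $D_i=|d_i^+|-|d_i^-|-|w_i|$. If $D_i>0$, then $|d_i|\le2|d_i^+|$. For small $\eta'$ and large $j$, the last two inequalities then give
$$D_{i+1}\ge\Big(1+\frac\mu{2i}\Big)D_i .$$
But $D_i\le2\eta'$ for all $i\ge j$, so we must have $D_j\le0$.

Thus, in coordinates, $\mathcal O$ meets each translate of the positive eigenspace in at most one point. By Fubini's theorem it is null. Preimages of null sets under $M$ are null, because $\det\nabla M\ne0$ almost everywhere. The starting values in question lie in a countable union of sets $M^{-j}(\mathcal O)$. □

**PROOF OF LEMMA 5.** We first recall why (7) holds. Take $V=\operatorname{diag}(R,A)$. A change of coordinates $\mathrm{id}+\chi$, with $\chi$ homogeneous of degree $j\ge2$, leaves the terms of $M$ of lower degree unchanged. It adds $\chi\circ V-V\chi$ to those of degree $j$.

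This operator is invertible on the terms of the second component that are free of $y$, and on the terms of the first component that are linear in $y$. In both cases each eigenvalue is a difference between a number of modulus one and a number of smaller modulus. So these terms can be removed.

On polynomial mappings of $x$ alone, the operator $\mathcal R\chi=R^{-1}\chi\circ R$ preserves degrees and preserves the supremum norm on the unit ball. The space of such mappings of a given degree is therefore the direct sum of the kernel and the range of $I-\mathcal R$. The part in the range can be removed, and the part in the kernel commutes with $R$. Doing this for $j=2,\dots,p$ gives (7). Call the resulting coordinates $\psi$.

Next,
$$\psi(\hat M_n(\phi))=\psi(M(\phi))+\epsilon\,\nabla\psi(M(\phi))\,\xi_n(\phi)+O_*(\epsilon^2).$$
The second component gives (5), with $W_n$ the second component of $\nabla\psi(\beta_0)\xi_n(\beta_0)$. For the first component, use $\epsilon^2=O(h^{p+1})$ and $\epsilon|y|\le\epsilon^2+|y|^2$. This gives (4) with $Z_n$ replaced by a polynomial $\Pi_n$ of degree at most $q$. Its coefficients are linear in $\xi_n(\beta_0)$ in case (a), and in $(\xi_n(\beta_0),\Xi_n)$ in case (b).

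Write $\Pi_n=Z_n+(I-\mathcal R)\chi_n$, where $\mathcal RZ_n=Z_n$ and both $Z_n$ and $\chi_n$ depend linearly on $\Pi_n$. In case (a), $Z_n$ is the stated projection. In case (b), $R$ fixes no nonzero vector, so $Z_n$ has no constant term.

Define $\psi_n$ by replacing $x$ with $x+\epsilon\chi_n(x)$. Since $\chi_n(x^+)=\chi_n(Rx)+O_*(h^p+|y|^2+\epsilon)$, this substitution cancels $(I-\mathcal R)\chi_n$ up to an allowed remainder. Evaluating $G$ and $\epsilon Z_n$ at the new coordinate changes them by $O_*(\epsilon h^{p-1}+\epsilon^2)$, which is also allowed because $p-1>q$. The old and new values of $h$ are comparable, since $\epsilon=o(r)$. This proves (i), and (iii) follows by linearity. □

**PROOF OF LEMMA 6.** For $\phi,\tilde\phi\in\mathcal N$, put $\lambda=\ell(Y,\tilde\phi)-\ell(Y,\phi)$. We have $\mathbb E_\phi e^\lambda=1$ and $|e^\lambda-1-\lambda-\lambda^2/2|\le|\lambda|^3(1+e^\lambda)$. Therefore
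$$\big|\mathbb E_\phi\lambda+\tfrac12\mathbb E_\phi\lambda^2\big|\le\mathbb E_\phi|\lambda|^3+\mathbb E_{\tilde\phi}|\lambda|^3.\tag{13}$$
Letting $\tilde\phi\to\phi$ and using A1 shows that the score has mean zero at each interior $\phi$, and that $\nabla^2L(\beta_0)=-\mathcal I$.

Now take $\lambda=\ell(Y,\phi(v))$ and put $\bar\ell=\bar\ell_1+\dots+\bar\ell_{s+1}$. Then $|\lambda|\le C\bar\ell|v|^s$ and $|\lambda-S|\le C\bar\ell|v|^{s+1}$. By (13),
$$L(\phi(v))=-K(v)+O(|v|^{2s+1}).$$
In particular $\mathbb ES=0$.

The vector $F'\nabla\ell(Y,\phi(v))$ has mean zero under $\beta_0$, by the definition of the ridge. It also has mean zero under $\phi(v)$. Hence $\mathbb E[(e^\lambda-1)F'\nabla\ell(Y,\phi(v))]=0$. The terms of degree $s$ give
$$\mathbb E[S(Y,v)\,F'\nabla\ell(Y,\beta_0)]=0 .$$
Put $\Gamma_n(v)=n^{-1/2}\sum_jS(Y_j,v)$, $W_n=n^{-1/2}\sum_jF'\nabla\ell(Y_j,\beta_0)$, and $H=F'\mathcal IF$. By the central limit theorem, $(\Gamma_n,W_n)\Longrightarrow(\Gamma,W)$, where $W\sim N(0,H)$ is independent of $\Gamma$.

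Use the coordinates $(v,y)$ defined by $\phi=\phi(v)+Fy$. In them $\partial_yL(v,0)=0$ for all $v$, so the mixed derivative also vanishes at $y=0$.

Each derivative of $\sqrt n(L_n-L)$ is $O_p(1)$ uniformly near $\beta_0$. Indeed, a class indexed by a bounded Euclidean set, with square integrable members and a square integrable Lipschitz constant, is Donsker (van der Vaart, 1998, Example 19.7).

Put $h=|v|+r$ and $e=|y|+h^s$, and note that $\epsilon=r^s\le e$. Taylor expansion of the gradient $(g_1,g_2)$ of $L_n$ in $(v,y)$ gives
$$g_1=-\nabla K(v)+\epsilon\nabla\Gamma_n(v)+O_*(e^2),\qquad g_2=-Hy+\epsilon W_n+o_*(e).$$
In particular $g=O_*(e)$. By A2, one step of the procedure changes $(v,y)$ by
$$Q(v)g+O_*(e^2).$$
Here $Q(v)$ is the matrix $P$ expressed in these coordinates and evaluated at $(v,0)$. It is smooth, and $Q(0)=I$ by the choice of $(E,F)$.

It follows that $y^+=(I-H)y+\epsilon W_n+o_*(e)$. By A2 the eigenvalues of $H$ lie in $(0,2)$. This is (5), with $A=I-H$.

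The step in $v$ contains the term $Q_{12}g_2$, which is not negligible. To remove it, put
$$B(v)=Q_{12}(v)Q_{22}(v)^{-1},\qquad x=v-B(v)y .$$
Since $[B(v^+)-B(v)]y^+=O_*(e^2)$,
$$x^+-x=(Q_{11}-BQ_{21})g_1+O_*(e^2)=-\nabla K(v)+\epsilon\nabla\Gamma_n(v)+O_*(e^2).$$
The second equality uses $Q_{11}-BQ_{21}=I+O(|v|)$ and $|v||g_1|=O_*(e^2)$.

As $B(0)=0$, we have $|x-v|\le C|v||y|$. So $|x|$ and $|v|$ are comparable, and replacing $v$ by $x$ on the right costs $O_*(h^{2s-1}|y|)=O_*(e^2)$. Finally, $e^2\le2(|y|^2+h^{2s})$. This is (4) with $\gamma=1$ and $\psi=(x,y)$. The origin is asymptotically stable for $G$, because $x'G(x)=-2sK(x)<0$ for $x\ne0$. □

**PROOF OF THEOREM 7.** (a) Lemma 6 and A4 supply the conditions of Theorem 3, and Remark 2 gives the first limit. The expansions in the proof of Lemma 6 show that, uniformly over bounded $\bar v$ and $\bar y$,
$$nL_n\big(\phi(r\bar v)+\epsilon F\bar y\big)=\Gamma_n(\bar v)-K(\bar v)+W_n'\bar y-\tfrac12\bar y'H\bar y+o_p(1).\tag{14}$$
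The proof of Theorem 3 gives (6) jointly with the convergence of $(Z_n,W_n)$. At the reported iterate, $(\bar v,\bar y)$ therefore converges jointly with these variables to $(X(t),H^{-1}W)$. Twice the right side of (14) converges in distribution to $2\Lambda(X(t))+W'H^{-1}W$, as claimed.

(b) Put $\Delta=\hat M_n(\phi)-\phi$. By A2, $\nabla L_n=P(\beta_0)^{-1}\Delta+o_*(|\Delta|)$. Also $\nabla^2L_n=-\mathcal I+o_*(1)$. Hence
$$L_n(\phi+\Delta)-L_n(\phi)=\Delta'\big[P(\beta_0)^{-1}-\tfrac12\mathcal I\big]\Delta+o_*(|\Delta|^2),\tag{15}$$
and the matrix in brackets is positive definite.

Argue along deterministic sequences as in Step 1 of the proof of Theorem 3, omitting the requirement on $i(n)$. Add to the definition of $\Omega_n$ the bounds behind (14) and (15), and the convergence of each fixed iterate to its population value. Write $\Delta_i=\hat\beta_n^{i+1}-\hat\beta_n^i$, and note that $r^p=n^{-1+1/(2s)}$.

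Fix $t>0$. By (9) and (14), $|L_n(\hat\beta_n^i)|\le C/n$ for all $i\ge tT/2$. Summing (15) gives
$$\sum_{i\ge tT/2}|\Delta_i|^2\le C/n .$$
Thus $\Delta_i\to0$ as $i\to\infty$, and $i(n)$ is finite. Moreover, some $i$ in $[tT/2,tT]$ satisfies $|\Delta_i|^2\le C/(nT)=Cr^{2p}$. If $\alpha_n/r^p\to\infty$, then $i(n)\le tT$ for large $n$. Since $t$ is arbitrary, $i(n)/T\to0$ in probability, and Theorem 3(c) applies.

For the remaining claim it suffices to show that $\min_{i\le tT}|\Delta_i|/r^p$ is bounded away from zero for each $t$. Since $\psi$ is Lipschitz, near $\beta_0$ we may bound $|x_{i+1}-x_i|$ instead. Choose $j$ large and $t_*$ small, and consider three ranges.

For $i<j$, $\Delta_i$ converges to $\beta^{i+1}-\beta^i$. This is nonzero, since otherwise the population sequence would eventually be constant, contrary to A4.

For $j\le i\le t_*T$, Step 2 and (11) give
$$|x_{i+1}-x_i|\ge\tfrac12|G(u)|\,i^{-ap}\ge\tfrac12a|u|\,r^p .$$

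For $t_*T\le i\le tT$, Step 3 gives $r^{-p}(x_{i+1}-x_i)=\dot X(i/T)+o(1)$ uniformly. The derivative $\dot X$ is continuous and never vanishes, because $X$ is a nonconstant solution of an autonomous equation with a locally Lipschitz right side. This completes the proof. □
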